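# Can Recurrent Models Be Learned from Noisy States, Without Contraction?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given noisy recordings of a nonlinear dynamical system, can we *efficiently* learn to simulate it on new inputs? This is difficult even when the dynamics are linear in known features. Measurement noise biases regression, and a model with tiny one-step error can diverge when run on its own outputs.

We give a polynomial-time algorithm for smooth features whose only stability requirement is that perturbations of the *true* trajectories grow at most polynomially. It needs no contraction, Lyapunov function, excitation, input distribution or knowledge of the noise law. On each adversarially chosen input, it either predicts the whole trajectory within $\varepsilon$ or abstains. It abstains only $\widetilde O(\mathsf{poly}/\varepsilon^2)$ times in total.

The main mechanism is that the simulator *revises its entire past* whenever it advances one step, so that old errors return only at second order. The method extends to nonlinear sensors and to stochastic sequence models.

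Finally, we show that kernel methods and step-by-step regression fail on this class. We also show that polynomial dependence on the stability parameter is necessary, assuming that noisy parities are hard to learn.

## 1 Introduction

Many models of sequential data have the form

$$x_t=\Theta_t\,\phi_t(x_{t-1};u),\qquad y_t=x_t+\xi_t,\qquad t=1,\dots,H. \tag{1.1}$$

The input $u$ contains the initial condition and the controls. The features $\phi_t$ are known, the matrices $\Theta_t$ are unknown, and $\xi_t$ is measurement noise. From examples $(u,y)$, we want to predict $x_1,\dots,x_H$ given only a new $u$. Control theory calls this *output-error identification*. The natural objective, simulation error, is non-convex.

One line of work learns nonlinear systems from *exactly observed* states [8, 11, 13, 17]. It can tolerate process noise, but it relies on evaluating the features at the true state. In (1.1) that state is never available. A second line allows noisy outputs and restricts the dynamics to be *linear* [3, 10].

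A third approach controls the error step by step. One can assume contraction and truncate the memory [18], or fit each step to the learner's previous estimate [20, 23]. The resulting guarantees weaken exponentially when individual steps can expand. Convex upper bounds on simulation error are also available [24], but they need not be tight.

Stability is weaker than contraction. A perturbation may grow and then shrink, at times and in directions that depend on the input. Moreover, stability of the truth does not pass to an estimate: without excitation, the data need not determine the dynamics even slightly away from the observed trajectories. In imitation learning, this effect causes exponential error growth for broad classes of learners [21]. To our knowledge, the following question has remained open:

*Is stability of the true system enough to learn a simulator from noisy trajectories, in polynomial time and for arbitrary inputs?*

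We prove that it is, for smooth features and episodic data.

**Roadmap.** Sections 2 and 3 describe the positive and negative results. Sections 4 and 5 fix the notation and the concept class. Sections 6 and 7 give the algorithms and formal statements. The appendix contains all proofs.

## 2 Positive Result: The Learnability of Stable Recurrent Models

Call the system $\Lambda$-*stable* if an infinitesimal perturbation of a true trajectory never grows by more than a factor $\Lambda$. Perturbations need not decay. Below, $\mathsf{poly}$ is a polynomial in $H$, $\Lambda$, the dimensions, the noise level, and bounds on norms and smoothness.

**Theorem 1** (sketched). *There is a polynomial-time online learner for $\Lambda$-stable systems (1.1) with the following guarantee. With probability $0.99$, on an adaptively chosen sequence of inputs, every trajectory it predicts is $\varepsilon$-accurate at all $H$ steps, and it abstains at most $\widetilde O(\mathsf{poly}/\varepsilon^2)$ times.*

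This implies distribution-free PAC learning, and cumulative squared error polylogarithmic in the number of episodes.

**Theorem 2** (sensors, sketched). *The same holds when $y_t=g(x_t)+\xi_t$ for a known smooth, strongly monotone map $g$.*

**Theorem 3** (sequences, sketched). *Suppose the predictive state of a distribution over strings follows a stable recursion of the form (1.1). Then the distribution can be learned in total variation, in polynomial time, from independent samples.*

### 2.1 Our Contributions

The main contribution is polynomial dependence on the horizon when individual steps can expand errors. Subject to stability, the results cover:

- recurrent networks $x_t=W\tanh(x_{t-1})+Uu_t$, including those with $\|W\|>1$;
- residual networks $x_t=x_{t-1}+W_t\,\sigma(x_{t-1})$ of any depth, with smooth $\sigma$ and noisy layer readings;
- polynomial, bilinear and input-switched dynamics;
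- nonlinear input-output recursions, by stacking recent outputs into the state.

**Revising the past.** The learner is improper and never estimates $\Theta_t$. It stores an ellipsoid that lies close to the graph of $\Theta_t$, and uses it as follows.

> **Simulation with Revision**
>
> To advance one step, linearize the features along the current trajectory and solve again for *all* states so far. If the solution fits the ellipsoids, stability of the true system certifies its accuracy. Otherwise, the residual specifies an average of noisy labels that enlarges the ellipsoids.

**Earlier techniques.** Several ingredients are known.

- Re-solving over a growing window appears in data assimilation with a known model [19], and a linearized solve is a step of the iterated Kalman smoother [4].
- Liu and Moitra [16] and Golowich, Liu and Shetty [9] solve convex programs during generation to control errors in low-rank sequence models. They use query access.
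- Our label averages are instrumental-variable estimates [22] with a first-order bias correction [6].
- The abstention model is from [14], and determinant doubling is standard in linear bandits [1].
- Allen-Zhu and Li [2] use a related second-order accounting for inexact hidden features in three-layer residual networks.

What is new is the coupling of certification with learning. Certification keeps the estimation bias quadratic in the error, and a quadratic bias is small enough to keep certification valid.

## 3 Negative Results

### 3.1 Limitation of Kernel Methods

One could ignore the recursion and regress $y_H$ directly on $u$. The dimension argument of [2] rules this out.

**Proposition 3.1.** *There are $2^H$ scalar systems with $\Lambda=1$ and a common input distribution such that the following holds. For any kernel $\kappa$ and training inputs $u^1,\dots,u^M$, for all but $2M$ of the systems, every predictor $\sum_i w_i\kappa(u,u^i)$ of $x_H$ has mean squared error at least $1/2$.*

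### 3.2 Limitation of Step-by-Step Regression

One could instead define an estimate $z_t$ as the least-squares fit of $y_t$ on $\phi_t(z_{t-1};u)$, freezing each step before fitting the next.

**Proposition 3.2.** *There is a scalar system with $\Lambda=2$ on which an error of size $\eta$ in the first step leads this method to mean squared error at least $1/2$ after $O(\log(1/\eta))$ steps. This holds even if all later regressions use infinite data.*

### 3.3 Limitation of All Efficient Learners

**Theorem 4** (sketched). *If noisy parities cannot be learned in polynomial time, then no polynomial-time learner succeeds with $H^{O(1)}\Lambda^{2-c}$ episodes, for any constant $c>0$.*

At constant accuracy our upper bound scales as $\Lambda^4$. We do not determine the best exponent.

## 4 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a tuple of matrices $G=(G_t)_t$, let $\|G\|_F^2=\sum_t\|G_t\|_F^2$. The symbol $\nabla$ denotes the Jacobian in the state, and we often omit $u$. The notations $\widetilde O,\widetilde\Omega$ hide logarithmic factors in the parameters. Running time counts real arithmetic operations, square roots, and evaluations of the known maps and their Jacobians.

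## 5 Concept Class

The learner knows differentiable maps $\phi_t(\cdot\,;u):\mathbb R^d\to\mathbb R^n$ and bounds $B,\Lambda,\nu\ge1$. Put $k=d+n$. We also allow a small model error $\omega\ge0$.

**Concept 1.** *There are unknown matrices $\Theta_t\in\mathbb R^{d\times n}$ with $\|\Theta_t\|\le B$. Each admissible input $u$ has a trajectory $x_0=0,x_1,\dots,x_H$ satisfying:*

- *(a) $\|x_t-\Theta_t\phi_t(x_{t-1})\|\le\omega$, $\|x_t\|\le B$ and $\|\phi_t(x_{t-1})\|\le B$.*
- *(b) On the unit ball around $x_{t-1}$, the Jacobian $\nabla\phi_t$ has norm at most $B$ and is $B$-Lipschitz.*
- *(c) With $J_t=\Theta_t\nabla\phi_t(x_{t-1})$, we have $\|J_tJ_{t-1}\cdots J_{s+1}\|\le\Lambda$ for $1\le s\le t\le H$.*

The initial condition enters through $\phi_1(\cdot\,;u)$. The learner need not know which inputs are admissible.

In each episode, an adversary who has seen the past picks an admissible $u$. The learner returns a trajectory or abstains, and then sees $y_t=x_t+\xi_t$. Conditionally on $u$ and on earlier episodes,

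$$\mathbb E\,\xi_t=0,\qquad \mathbb E\|\xi_t\|^2\le\nu^2 .$$

The noise may be correlated across $t$, and its law may depend on $u$. We set $y_0=0$.

## 6 Overview of Theorem 1

A *model* is a tuple of positive definite $k\times k$ matrices $\Sigma_t$, with Cholesky factorizations $\Sigma_t=C_tC_t^\top$. Fix $\varepsilon,\beta\in(0,1)$ and $p\in(0,1]$. Only Theorem 3 uses $p<1$.

| Parameter | Value |
|---|---|
| Abstention threshold $\rho$ | $2\sqrt{Hk}/p$ |
| Initial radius $\lambda$ | $p\varepsilon/(8B\Lambda H\sqrt k)$ |
| Update bound $K=\widetilde O(Hk)$ | least positive integer with $2^K>(10KB^2/\lambda^2)^{Hk}$ |
| Estimation tolerance $\delta$ | $\lambda/(2\sqrt K)$ |
| Batch size $N$ | $\lceil 2KB^2\nu^2/(\beta\delta^2)\rceil$ |

Table 1: Parameter choices.

**Algorithm 1** (Simulate on input $u$)

Set $z_0=0$. For stages $h=1,\dots,H$:

1. For $w=(w_1,\dots,w_h)$, with $w_0=0$, define the affine maps
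$$\ell_t(w)=\begin{pmatrix}w_t\\ \phi_t(z_{t-1})+\nabla\phi_t(z_{t-1})(w_{t-1}-z_{t-1})\end{pmatrix},\qquad a(w)=\big(C_t^{-1}\ell_t(w)\big)_{t\le h}.$$
2. Compute the unique minimizer $w^*$ of $\|a(w)\|$ by linear least squares.
3. If $\|a(w^*)\|>\rho$, abstain and return the *certificate* $(\ell,\alpha)$, where $\alpha=a(w^*)/\|a(w^*)\|$.
4. Otherwise replace $(z_1,\dots,z_h)$ by $w^*$.

If all stages pass, return $z$.

For a certificate from stage $h$, we set $\ell_t=0$ and $\alpha_t=0$ for $t>h$. If there is no abstention, the whole certificate is zero.

**Algorithm 2** (Learn)

1. Initialize $\Sigma_t=\lambda^2I$ for all $t$.
2. Answer episodes with Algorithm 1 until it has abstained $N$ times.
3. Let $\widehat G_t$ be the average of $\ell_t(y)\alpha_t^\top$ over those $N$ episodes.
4. Set $\Sigma_t\leftarrow\Sigma_t+\widehat G_t\widehat G_t^\top$ for all $t$, and go to step 2.

We require

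$$B\varepsilon^2\le\delta\qquad\text{and}\qquad\omega\le\delta/2. \tag{6.1}$$

Up to logarithms, $\delta$ is *linear* in $\varepsilon$. The first condition therefore holds for all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\widetilde\Omega\big(p/(B^2\Lambda H^{3/2}k)\big)$. For a coarser target accuracy, run the algorithm at $\varepsilon_0$.

**Theorem 1.** *Assume Concept 1 and (6.1), with $p=1$. Algorithm 2 takes $\mathsf{poly}(H,k)$ time per episode. With probability at least $1-\beta$, over any number of episodes:*

- *for every model it holds and every admissible input, Algorithm 1 either abstains or returns $z$ with $\max_t\|z_t-x_t\|\le\varepsilon$;*
- *the total number of abstentions is less than*
$$KN=\widetilde O\!\left(\frac{B^4\Lambda^2\nu^2H^5k^4}{\beta\,\varepsilon^2}\right).$$

**Corollary 6.1.** *Suppose $\omega=0$.*

- *(a) If inputs are i.i.d. from any distribution, then $\widetilde O(KN/\gamma)$ episodes suffice, with probability $1-2\beta$, to find a model as above that abstains with probability at most $\gamma$.*
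- *(b) For $T$ adversarial episodes, there is a polynomial-time learner that never abstains and, with probability $1-\beta$, satisfies*
$$\sum_{i=1}^T\max_t\|z^i_t-x^i_t\|^2\le\mathsf{poly}(H,k,B,\Lambda,\nu,1/\beta,\log T).$$

*Remark 6.2.* Theorem 1 does not cover nonsmooth features, unmeasured state coordinates, unobserved process noise, or a single trajectory without resets. It also requires each input to be chosen before that episode's noise. Theorem 3 relaxes this last requirement in a stochastic setting.

### 6.1 Proof Overview

Let $R_t=[\,I,\ -\Theta_t\,]$, whose kernel is the graph of $\Theta_t$. Call a model *sound* if

$$\|R_tC_t\|\le2B\lambda\qquad\text{for all }t.$$

The proof has three steps.

First, a sound model gives accurate answers. A solution with small $\|a(w^*)\|$ nearly obeys the true linearized dynamics, so its error propagates through the true Jacobians. The previous stage's error $\varepsilon$ enters only as $\varepsilon^2$ (Section A.1).

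Second, abstentions give progress. By least-squares optimality, the average of $\ell_t(x)\alpha_t^\top$ lies well outside the current ellipsoids. It is also within second-order distance of the true graphs. Adding it doubles a determinant and preserves soundness (Section A.2).

Third, this average can be estimated. Since $\ell_t$ is affine, substituting $y$ for $x$ introduces no bias, whatever the noise law (Section A.3).

## 7 Overview of Theorems 2 and 3

### 7.1 Nonlinear Sensors

Suppose $y_t=g(x_t)+\xi_t$ for a known map $g:\mathbb R^d\to\mathbb R^d$. Assume that $\nabla g$ has norm at most $B$ and is $B$-Lipschitz, and that

$$\langle g(v)-g(v'),v-v'\rangle\ge\|v-v'\|^2/B\qquad\text{for all }v,v'.$$

Taking $x_t$ to be the pre-activation, this covers networks $s_t=g(Ws_{t-1}+Uu_t)$ with noisy readings of $s_t$.

**Theorem 2** (restated). *Let $\omega=0$. There is $Q=\mathsf{poly}(H,k,B,\Lambda,\nu,1/\beta)$ such that, for $\varepsilon\le1/Q$, a variant of Algorithm 2 has the guarantees of Theorem 1 with at most $\widetilde O(Q/\varepsilon^2)$ abstentions.*

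The proof inverts the sensor to first order around a preliminary estimate. The remaining bias is again quadratic.

### 7.2 Stochastic Sequence Models

We now let the random symbols drive the state, as in predictive state models [15, 23].

**Concept 2.** *Let $P$ be a distribution on strings $o\in[q]^H$. Known statistics $y_t(o)\in\mathbb R^d$ satisfy $\|y_t\|\le B$, and their first $q$ coordinates are the indicator vector of $o_t$. The features $\phi_t(\cdot\,;o)$ depend only on $o_{<t}$ and satisfy $\|\nabla\phi_t\|\le B$ everywhere. Every string in the support of $P$ is admissible in Concept 1, with $\omega=0$ and trajectory $x_t=\mathbb E[y_t\mid o_{<t}]$.*

**Theorem 3** (restated). *Under Concept 2, $\mathsf{poly}(H,k,B,\Lambda,1/\gamma,1/\beta)$ time and independent samples suffice to construct, with probability $1-\beta$, a polynomial-time sampler within total variation distance $\gamma$ of $P$.*

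Here a certificate depends on later symbols, so it is correlated with the label noise. We remove the correlation by regenerating those symbols from the current model. The model's sampling error multiplies its state error, which gives one more quadratic bias.

# Appendix: Complete Proofs

Appendix A proves Theorem 1 and Corollary 6.1. Appendix B proves Theorems 2 and 3. Appendix C proves the negative results.

## A Theorem 1 Proof Details

Sections A.1 and A.2 hold for every $p\in(0,1]$. Table 1 and (6.1) give

$$2B\Lambda\lambda\rho\sqrt H=\frac\varepsilon2,\qquad \Lambda HB\delta\le\frac\varepsilon{16},\qquad \Lambda HB^2\varepsilon\le\frac1{16}. \tag{A.1}$$

Also $\|R_t\|\le\sqrt2B$.

### A.1 Accuracy

**Lemma A.1.** *Run Algorithm 1 with a sound model on an admissible input. After each stage $h$ that passes, $\max_{t\le h}\|z_t-x_t\|\le\varepsilon$. At each stage that is reached,*

$$\|R_t\ell_t(x)\|\le B\delta\qquad\text{and}\qquad\|\ell_t(x)\|\le2.5B. \tag{A.2}$$

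*Proof.* We use induction on $h$. At the start of stage $h$, the points $z_0,\dots,z_{h-1}$ are $\varepsilon$-accurate. By Concept 1(b) and Taylor's theorem, the lower block of $\ell_t(x)$ is within $B\varepsilon^2/2$ of $\phi_t(x_{t-1})$. Hence $\|\ell_t(x)\|\le2.5B$ and

$$\|R_t\ell_t(x)\|\le\omega+B^2\varepsilon^2/2\le B\delta .$$

Suppose the stage passes. Let $e_t=w_t^*-x_t$, with $e_0=0$. Since $\ell_t$ is affine,

$$R_t\ell_t(w^*)-R_t\ell_t(x)=e_t-\Theta_t\nabla\phi_t(z_{t-1})e_{t-1}.$$

Thus $e_t=J_te_{t-1}+\zeta_t$, where

$$\zeta_t=R_tC_t\,a_t(w^*)-R_t\ell_t(x)+\Theta_t\big(\nabla\phi_t(z_{t-1})-\nabla\phi_t(x_{t-1})\big)e_{t-1}.$$

Let $E=\max_{t\le h}\|e_t\|$. Soundness, (A.2) and smoothness give

$$\|\zeta_t\|\le2B\lambda\|a_t(w^*)\|+B\delta+B^2\varepsilon E .$$

We have $e_t=\sum_{s\le t}J_t\cdots J_{s+1}\zeta_s$ and $\sum_t\|a_t(w^*)\|\le\rho\sqrt H$. By Concept 1(c) and (A.1),

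$$E\le\Lambda\sum_t\|\zeta_t\|\le\frac\varepsilon2+\frac\varepsilon{16}+\frac E{16}.$$

Therefore $E\le\varepsilon$. ∎

### A.2 Progress

Let $\mu$ be a distribution on admissible inputs under which the current model abstains with probability at least $p$. Define

$$G_t=\mathbb E_{u\sim\mu}\big[\ell_t(x)\alpha_t^\top\big]. \tag{A.3}$$

Call the update $\Sigma_t\leftarrow\Sigma_t+\widehat G_t\widehat G_t^\top$ *valid* if $\|\widehat G-G\|_F\le\delta$ for some such $\mu$.

**Lemma A.2.** *Starting from $\Sigma_t=\lambda^2I$, every sequence of valid updates has length less than $K$, and all its models are sound.*

*Proof.* Consider at most $K$ valid updates.

**Soundness.** The initial model is sound. If the model before an update is sound, then (A.2) and $\|\alpha_t\|\le1$ give

$$\|R_t\widehat G_t\|\le B\delta+\sqrt2B\delta\le2.5B\delta,\qquad\|\widehat G_t\|\le3B.$$

By induction, after each update,

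$$\|R_tC_t\|^2=\|R_t\Sigma_tR_t^\top\|\le2B^2\lambda^2+6.25KB^2\delta^2\le4B^2\lambda^2 .$$

**Doubling.** At an abstention, $a(w^*)$ is the point of least norm in the affine range of $a$. It is therefore orthogonal to $a(x)-a(w^*)$, and

$$\langle\alpha,a(x)\rangle=\|a(w^*)\|>\rho .$$

Averaging over $\mu$ yields

$$\sum_t\operatorname{tr}(C_t^{-1}G_t)\ge p\rho=2\sqrt{Hk}.$$

By Cauchy–Schwarz over the $Hk$ diagonal entries, $\|(C_t^{-1}G_t)_t\|_F\ge2$. Since $\|C_t^{-1}\|\le1/\lambda$ and $\delta\le\lambda$, we get $\|(C_t^{-1}\widehat G_t)_t\|_F\ge1$. Hence

$$\prod_t\frac{\det(\Sigma_t+\widehat G_t\widehat G_t^\top)}{\det\Sigma_t}\ \ge\ \prod_t\big(1+\|C_t^{-1}\widehat G_t\|_F^2\big)\ \ge\ 2 .$$

**Counting.** After $K$ updates we would have $\Sigma_t\preceq(\lambda^2+9KB^2)I$, and so

$$2^K\le\prod_t\det(\Sigma_t/\lambda^2)\le(10KB^2/\lambda^2)^{Hk}.$$

This contradicts the definition of $K$. ∎

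### A.3 Proof of Theorem 1

Condition on the history before a batch, and suppose all earlier updates were valid. Let $\mu$ be the empirical distribution of the batch's $N$ abstaining inputs. Under $\mu$ the model abstains with probability $1$. The difference $\widehat G-G$ is the average of the $N$ tuples

$$\big((\ell_t(y)-\ell_t(x))\,\alpha_t^\top\big)_t .$$

The decision to abstain and the certificate are fixed before the episode's noise is drawn. Since $\ell_t$ is affine, these tuples are martingale differences. If the batch never finishes, we pad it with zeros.

By Lemma A.1, the Jacobians appearing in $\ell$ have norm at most $B$. Therefore

$$\|\ell_t(y)-\ell_t(x)\|^2\le\|\xi_t\|^2+B^2\|\xi_{t-1}\|^2,$$

where $\xi_0=0$. As $\sum_t\|\alpha_t\|^2=1$, each tuple has conditional second moment at most $2B^2\nu^2$. Martingale differences are orthogonal, so

$$\Pr\big[\|\widehat G-G\|_F>\delta\big]\le\frac{2B^2\nu^2}{N\delta^2}\le\frac\beta K .$$

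With probability at least $1-\beta$, none of the first $K$ batches produces an invalid update. By Lemma A.2, the $K$-th batch then never finishes and every model is sound. Lemma A.1 gives accuracy. Each episode requires at most $H$ least-squares solves in at most $Hd$ variables. ∎

### A.4 Proof of Corollary 6.1

(a) Stop when a model has seen $M=\lceil8(N+\ln(K/\beta))/\gamma\rceil$ episodes without finishing its batch. If its abstention probability exceeds $\gamma$, a Chernoff bound shows that this happens with probability at most $\beta/K$. On the event of Theorem 1 there are at most $K$ models, and hence at most $KM$ episodes.

(b) Let $L=\lceil\frac12\log_2T\rceil$. Run copies $j=0,\dots,L$ of Algorithm 2, with accuracies $\varepsilon_j=2^{-j}\varepsilon_0$ and failure probabilities $\beta/(L+1)$. Copy $j$ abstains at most $A/\varepsilon_j^2$ times, where $A$ is polynomial in the stated parameters. Use the most accurate copy that answers, or predict zero if none does.

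If copy $j<L$ is used, then copy $j+1$ abstained. These episodes cost at most $\varepsilon_j^2A/\varepsilon_{j+1}^2=4A$ in total. Episodes using copy $L$ cost at most $T\varepsilon_L^2\le1$. Episodes with no answer cost at most $B^2A/\varepsilon_0^2$. The sum is at most $4AL+1+B^2A/\varepsilon_0^2$. ∎

## B Theorem 2 and Theorem 3 Proof Details

By Lemmas A.1 and A.2, the main task in both settings is to produce valid updates.

### B.1 Proof of Theorem 2

Take $p=1$ and consider a batch with a sound model. Strong monotonicity gives $\|(\nabla g)^{-1}\|\le B$. For a guess $c_t$ chosen before seeing $y$, define

$$\widetilde y_t=c_t+\nabla g(c_t)^{-1}\big(y_t-g(c_t)\big).$$

By Taylor's theorem,

$$\widetilde y_t=x_t+\nabla g(c_t)^{-1}\xi_t+b_t,\qquad\|b_t\|\le B^2\|c_t-x_t\|^2/2 . \tag{B.1}$$

We use $\widetilde y$ in place of $y$ in Algorithm 2, with a batch size $N$ chosen below.

Suppose an episode abstains at stage $h$. For $t<h$, take $c_t=z_t$, which is $\varepsilon$-accurate. For $t=h$, we use an online version of GLM-tron [12]. Start the batch with matrices $W_1=\dots=W_H=0$. Let $\psi=\phi_h(z_{h-1})$ and $c_h=W_h\psi$. After seeing $y_h$, update

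$$W_h\leftarrow W_h-\eta\,\big(g(c_h)-y_h\big)\psi^\top,\qquad\eta=\frac1{8B^5\sqrt N}.$$

We have $\|\psi\|\le2B$ and $\|\Theta_h\psi-x_h\|\le B^2\varepsilon$. Write $\Delta=\|c_h-x_h\|$. The conditional expected change in $\|W-\Theta\|_F^2$ is at most

$$-2\eta\Big(\frac{\Delta^2}B-B^3\varepsilon\Delta\Big)+4\eta^2B^2(B^2\Delta^2+\nu^2)\ \le\ -\frac{\eta\Delta^2}B+2\eta B^7\varepsilon^2+4\eta^2B^2\nu^2 .$$

Here we used $2B^3\varepsilon\Delta\le\Delta^2/(2B)+2B^7\varepsilon^2$ and $\eta\le1/(8B^5)$. Since $\|\Theta\|_F^2\le HdB^2$, summing over the batch gives

$$\frac1N\,\mathbb E\sum_{i=1}^N\Delta_i^2\le\frac{HdB^3}{\eta N}+2B^8\varepsilon^2+4\eta B^3\nu^2 .$$

As before, an unfinished batch is padded with zeros.

By (B.1), each episode contributes two terms to $N(\widehat G-G)$. One is a bias of norm at most $B^3(\varepsilon^2+\Delta^2)$. The other is a martingale difference with second moment at most $2B^4\nu^2$. Hence

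$$\mathbb E\|\widehat G-G\|_F\le\mathsf{poly}(H,d,B,\nu)\cdot\big(\varepsilon^2+N^{-1/2}\big).$$

The quantity $\beta\delta/K$ is linear in $\varepsilon$ up to logarithms. So there is a polynomial $Q$ such that, for $\varepsilon\le1/Q$, condition (6.1) holds and some $N$ with $KN=\widetilde O(Q/\varepsilon^2)$ makes this expectation at most $\beta\delta/K$. By Markov's inequality, the update is invalid with probability at most $\beta/K$. We conclude as in Section A.3. ∎

### B.2 Proof of Theorem 3

Set $p=\gamma/4$ and $\tau=H\sqrt q\,\varepsilon$. Choose $\varepsilon$ so that

$$\tau\le\gamma/2\qquad\text{and}\qquad 4HB\tau\varepsilon\le\delta .$$

An inverse-polynomial $\varepsilon$ suffices, because $\tau\varepsilon$ is quadratic in $\varepsilon$ and $q\le d$. These conditions imply (6.1). Assume the current model is sound.

**The sampler.** Stage $h$ of Algorithm 1 reads only $o_{<h}$. If it passes, let $f_h$ be the value of $z_h$ at that moment. Draw $o_h$ from the Euclidean projection of the first $q$ coordinates of $f_h$ onto the simplex. After an abstention, complete the string arbitrarily.

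On a prefix of positive probability, Lemma A.1 gives $\|f_h-x_h\|\le\varepsilon$. The next symbol can therefore be coupled with its true conditional law, with failure probability at most $\sqrt q\,\varepsilon$. Starting from any such prefix, true and simulated continuations, stopped at abstention, are within total variation distance $\tau$. In particular, the sampler's error is at most

$$\tau+\Pr_P[\text{abstain}].$$

Estimate the abstention probability within $p/2$ from fresh samples. If the estimate is at most $3p/2$, stop. The error is then at most $\tau+2p\le\gamma$. Otherwise the probability is at least $p$, and we estimate (A.3) with $\mu=P$.

**The estimator.** Write $\partial_s\ell_t$ for the coefficient matrix of $w_s$ in $\ell_t$. Its norm is at most $B$. Draw $o\sim P$, run Algorithm 1, and form a tuple $X$ as follows.

1. If the run abstains at stage $h$, set $X_t=\ell_t(f_1,\dots,f_{h-1},y_h)\,\alpha_t^\top$. Otherwise set $X_t=0$.
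2. For each stage $s$ that passed, continue from $o_{<s}$ with the sampler, using fresh randomness. Let $(\ell^s,\alpha^s)$ be the resulting certificate. Add $(\partial_s\ell_t^s)(y_s-f_s)(\alpha_t^s)^\top$ to $X_t$, where $y_s$ is computed from the real string.

In step 1, the event of abstaining at stage $h$ and everything except $y_h$ are determined by $o_{<h}$. We may therefore replace $y_h$ by $x_h$ in expectation. Since $\ell_t$ is affine, $G_t$ minus the mean of step 1 equals

$$\sum_s\mathbb E_P\Big[\mathbb 1[\text{stage }s\text{ passes}]\;(\partial_s\ell_t)(x_s-f_s)\,\alpha_t^\top\Big]. \tag{B.2}$$

In step 2, the continuation is independent of $y_s$ given $o_{<s}$, so we may replace $y_s$ by $x_s$. The result is the $s$-th term of (B.2), with a simulated continuation in place of the true one.

For either continuation, the integrand, viewed as a tuple over $t$, has Frobenius norm at most $B\varepsilon$. The two laws differ by at most $\tau$. Hence

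$$\|\mathbb EX-G\|_F\le2HB\tau\varepsilon\le\delta/2 .$$

Also $\|X\|_F=O(HB^2)$, by (A.2). By Chebyshev's inequality, polynomially many samples make both the abstention estimate accurate and the average of $X$ a valid update, except with probability $\beta/K$. By Lemma A.2, the procedure stops within $K$ rounds with a sound model. ∎

## C Proof Details for the Negative Results

### C.1 The Parity Systems

Let $u$ be uniform on $\{\pm1\}^r$, and write $\chi_S(u)=\prod_{i\in S}u_i$. For $\Lambda=2^m$, set $H=r+m$ and define

$$\phi_1=(1,u_1)/\Lambda,\qquad \phi_t(x)=(x,xu_t)\ \ (2\le t\le r),\qquad\phi_t(x)=(x,0)\ \ (t>r).$$

Given $S\subseteq[r]$, let $\Theta_t=(0,1)$ for $t\in S$, $\Theta_t=(1,0)$ for $t\in[r]\setminus S$, and $\Theta_t=(2,0)$ for $t>r$. Then

$$x_t=\chi_{S\cap[t]}(u)/\Lambda\ \ (t\le r),\qquad x_{r+j}=2^j\chi_S(u)/\Lambda .$$

In particular $x_H=\chi_S(u)$. Concept 1 holds with $B=2$, $\omega=0$ and this $\Lambda$.

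### C.2 Proof of Proposition 3.1

Take $m=0$. Let $\Pi$ be the orthogonal projection onto the span of the functions $\kappa(\cdot,u^i)$. The parities form an orthonormal basis, so

$$\sum_S\|\Pi\chi_S\|_{L^2}^2=\operatorname{tr}\Pi\le M .$$

At most $2M$ terms exceed $1/2$. Every other parity has squared distance at least $1/2$ from the span. ∎

### C.3 Proof of Proposition 3.2

Let $u$ be uniform on $\{\pm1\}^2$. Take $\phi_1=(u_1,u_2)$. For $t\ge2$, take $\phi_t(x)=(m_tx,1)$ with $m_t=2^{(-1)^tu_2}$. Let every $\Theta_t$ equal $(1,0)$. Consecutive gains cancel, so $\Lambda=2$. Each $x_t$ has mean zero, is orthogonal to $u_2$, and has second moment $v_t\in[1,4]$.

Start from $z_1=x_1+\eta u_2$. We claim that $z_t$ is a scalar multiple of $x_t+\eta_tu_2$, where $\eta_t=(5/4)^{t-1}\eta$. Indeed, a least-squares fit with an intercept to a mean-zero target is a multiple of the centered regressor. The claim then follows by induction from

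$$m_tx_{t-1}=x_t,\qquad m_tu_2-\mathbb E[m_tu_2]=\tfrac54u_2 .$$

Every such multiple has mean squared error at least $v_t\eta_t^2/(v_t+\eta_t^2)$. This is at least $1/2$ once $\eta_t\ge2$. ∎

### C.4 Proof of Theorem 4

In *learning parity with noise* [5], one must recover $S$ from samples $(u,b)$, where $u$ is uniform and $b$ is $\chi_S(u)$ flipped with probability $1/4$.

**Theorem 4** (restated). *Fix $c>0$. Consider Concept 1 with $d=1$, $n=2$, $B=\nu=2$, $\omega=0$ and i.i.d. inputs. Suppose a learner uses $\mathsf{poly}(H,\Lambda)$ time and $M\le H^{O(1)}\Lambda^{2-c}$ episodes. Suppose that, with probability $0.9$, it outputs a polynomial-time predictor of $x_H$ whose error is less than $1$ with probability at least $0.9$ over the input. Then parity with noise can be learned in polynomial time.*

*Proof.* Use the systems of Section C.1. Given $u$, let $y_1,\dots,y_r$ be independent signs with means $x_1,\dots,x_r$, independent also of $b$. Let $y_{r+j}=2^{j+1}b/\Lambda$. Since $\mathbb E[b\mid u]=\chi_S(u)/2$, these observations are unbiased, and their variances are at most $4$.

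From a sample $(u,b)$, simulate an episode by replacing $y_1,\dots,y_r$ with fair signs. A sign of mean $\pm1/\Lambda$ has KL divergence at most $\Lambda^{-2}$ from a fair sign. The divergence over all episodes is therefore at most

$$Mr/\Lambda^2\le rH^{O(1)}\Lambda^{-c}.$$

Choose a power of two $\Lambda=r^{O(1/c)}$ that makes this at most $0.01$. By Pinsker's inequality, the learner succeeds on the simulated data with probability at least $0.8$.

On success, the sign of its prediction equals $\chi_S$ on at least $90\%$ of inputs. Compare the signs at a random $u$ and at $u$ with coordinate $i$ flipped. This decides whether $i\in S$ correctly with probability at least $0.8$. A majority over $O(\log r)$ trials for each $i$ recovers $S$ with high probability. ∎
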